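\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title[Condition C for integral functionals]{Condition C for integral functionals: convex, concave or quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weak cluster points of Backtracking Gradient Descent on a Banach space are known to be critical under a hypothesis called Condition C. Convex functions and quadratic functions satisfy it. We determine how much further it reaches among the functionals $\int_\Omega L(x,u,Du)\,dx-\langle g,u\rangle$ of a scalar function $u$.

- Classification: If Condition C holds for every $g$, then $L(x,s,\cdot)$ is convex, concave or a quadratic polynomial. The converse holds when $L=F(x,Du)+G(x,u)$.

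- A converse to the monotonicity method: The operator $u\mapsto-\dv A(x,u,Du)$ is demiclosed if and only if $A(x,s,\cdot)$ is monotone, antimonotone or affine. No smoothness, ellipticity or coercivity is assumed.

- Failure of Gradient Descent: In dimension at least $3$, Gradient Descent with a small learning rate, applied to a coercive functional $\int_\Omega F(Du)\,dx$ with Lipschitz gradient, can converge weakly to a point which is not critical.

The main tools are a rigidity theorem for continuous maps of $\R^n$ which are monotone in one sense or the other along each line, and Whitney's extension theorem applied on an infinite tree.
\end{abstract}
\maketitle

\section{Introduction}

Let $f$ be a $C^1$ function on a reflexive Banach space $X$. A descent method typically produces a sequence along which $\nabla f$ tends to $0$. In infinite dimensions this sequence may have only weak cluster points, and one needs a reason for these to be critical. Truong \cite[Section 3]{Tr} isolates the following hypothesis.

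{\bf Condition C.} If $u_k\rightharpoonup u$ weakly and $\|\nabla f(u_k)\|\to0$, then $\nabla f(u)=0$.

It underlies his results on weak cluster points of Backtracking Gradient Descent (GD), Local Backtracking GD and Backtracking New Q-Newton's method. He verifies it for quadratic functions, for convex functions and for Browder's class $(S)_+$. The intended applications are to PDE, the model being the functional $\frac12\int|Du|^2-\int gu$ of Poisson's equation. This suggests two questions.

{\bf Question 1: The reach of Condition C.} Which integrands can replace $\frac12|Du|^2$, if Condition C is to hold for every right hand side $g$?

{\bf Question 2: The need for Condition C.} The sequences constructed by GD are very special. For integral functionals, are their weak cluster points critical even when Condition C fails?

We now fix the setting and state the answers. Earlier work is discussed at the beginning of Sections 2 and 3.

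\subsection{Integral functionals and quasilinear operators}
Let $\Omega\subset\R^n$ be nonempty, bounded and open. Let $1<p<\infty$ and $X=W^{1,p}_0(\Omega)$, with norm $\|Du\|_p$. We write $D$ for gradients in $\R^n$ and keep $\nabla$ for functions on $X$. Fix $1<r<\infty$ such that $X$ embeds compactly in $L^r$, and let $p',r'$ be the conjugate exponents.

Let $A(x,s,\xi)\in\R^n$ and $B(x,s,\xi)\in\R$ be Carath\'eodory functions, that is, measurable in $x\in\Omega$ and continuous in $(s,\xi)\in\R\times\R^n$. We always assume the standard growth condition
\begin{equation}\label{growth}
|A(x,s,\xi)|^{p'}+|B(x,s,\xi)|^{r'}\le\kappa(x)+C(|s|^r+|\xi|^p),\qquad\kappa\in L^1(\Omega).
\end{equation}
Then
$$T(u)=-\dv A(x,u,Du)+B(x,u,Du)$$
is a continuous map $X\to X^*$. It is \emph{demiclosed} if $u_k\rightharpoonup u$ and $T(u_k)\to g$ in norm imply $T(u)=g$.

A \emph{Lagrangian} is a function $L(x,s,\xi)$, measurable in $x$ and $C^1$ in $(s,\xi)$, such that $L(\cdot,0,0)\in L^1$ and $(A,B)=(D_\xi L,\partial_sL)$ satisfies \eqref{growth}. For $g\in X^*$, the functional
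$$f_g(u)=\int_\Omega L(x,u,Du)\,dx-\langle g,u\rangle$$
is $C^1$, with $\nabla f_g=T-g$. So all the $f_g$ satisfy Condition C exactly when $T$ is demiclosed.

For a map $A:\R^n\to\R^n$, put
$$q(\xi,\eta)=(A(\xi)-A(\eta))\cdot(\xi-\eta).$$
The map is \emph{monotone} if $q\ge0$ and \emph{antimonotone} if $q\le0$. If $A$ is affine, then $q(\xi,\eta)=Q(\xi-\eta)$ for a quadratic form $Q$, called the form of $A$. A \emph{quadratic} function is a polynomial of degree at most $2$.

\subsection{The main results}
The first theorem answers Question 1.

\begin{theorem}\label{main}
Let $L$ be a Lagrangian.

1) If $f_g$ satisfies Condition C for every $g\in X^*$, then for almost every $x$ and every $s$, the function $L(x,s,\cdot)$ is convex, concave or quadratic.

2) If $L(x,s,\xi)=F(x,\xi)+G(x,s)$, then the converse of 1) holds.

3) Assume that $L(x,s,\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$, for almost every $x$ and every $s$. Then all the $f_g$ satisfy Condition C if and only if $L(x,s,\cdot)$ is convex for almost every $x$ and every $s$.
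\end{theorem}

Thus, up to sign, the two elementary examples of \cite{Tr} are the only ones at the level of integrands. They can, however, be mixed freely: in 2), the alternative which occurs may depend measurably on $x$. The theorem follows from a result which needs no variational structure.

\begin{theorem}\label{operator}
Consider the following conditions on $A(x,s,\cdot)$ and $B(x,s,\cdot)$, each required for almost every $x$ and every $s$.

(a) $A$ is monotone, antimonotone or affine.

(b) If $A$ is affine and its form $Q$ is indefinite, then $B$ is the sum of a multiple of $Q$ and an affine function.

(c) If $A$ is monotone or antimonotone, then $B$ is affine on each segment $[\xi,\eta]$ with $q(\xi,\eta)=0$.

Then:

1) If $T$ is demiclosed, then (a) and (b) hold. If moreover $A$ depends only on $\xi$, then (c) holds too.

2) If (a), (b) and (c) hold, then $T$ is demiclosed.

In particular, if $B$ is affine in $\xi$ (for instance $B=0$), then $T$ is demiclosed if and only if (a) holds.
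\end{theorem}

{\bf Remark.} A single $g$ is not enough in Theorem \ref{main}. If $L=F(\xi)$ and $DF(\xi)\cdot\xi\ge|\xi|^p$, then $\|u\|^{p-1}\le\|\nabla f_0(u)\|$, so $f_0$ satisfies Condition C whether or not $F$ is convex. If the boundary values are left free, however, then exact solutions with $g=0$ already force the same trichotomy.

\begin{theorem}\label{exact}
Let $F\in C^1(\R^n)$. The set of weak solutions $u\in W^{1,\infty}(\Omega)$ of $\dv DF(Du)=0$ is sequentially weak$^*$ closed if and only if $F$ is convex, concave or quadratic.
\end{theorem}

The answer to Question 2 is No. Here $H^1_0(\Omega)$ has the inner product $\int Du\cdot D\varphi$ and is identified with its dual.

\begin{theorem}\label{GD}
Let $n\ge3$. There is a constant $\Lambda=\Lambda(n)$ such that for every $\delta>0$ there are $F\in C^1(\R^n)$ and $u_0\in H^1_0(\Omega)$ with the following properties.

1) $DF$ is $\Lambda$-Lipschitz, and $F(\xi)=|\xi|^2/2$ for $|\xi|\le1/5$ and for $|\xi|\ge4$. In particular, $f(u)=\int_\Omega F(Du)\,dx$ is coercive and $\nabla f$ is $\Lambda$-Lipschitz.

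2) The sequence $u_{j+1}=u_j-\delta\nabla f(u_j)$ is bounded in $W^{1,\infty}$. It converges uniformly, and weakly in $H^1_0$, to a function $u_\infty$ with $\nabla f(u_\infty)\ne0$.
\end{theorem}

Let $\alpha\in(0,1)$ be the Armijo parameter and let $\delta<\min\{\alpha,2(1-\alpha)\}/\Lambda$. Then Backtracking GD with initial learning rate $\delta$ accepts this rate at every step. So does Local Backtracking GD, run with the Lipschitz bound $\Lambda$ on balls of radius $1+\delta\|\nabla f(u)\|$. Theorem \ref{GD} therefore applies to both algorithms.

\section{Condition C for integral functionals}

Two ways of passing to the weak limit in a quasilinear equation are classical. One is the monotonicity method of Minty, Browder and Leray--Lions \cite{Mi,Br,LL}; see \cite{Hu} for a version with Young measures. The other is the div-curl lemma of Murat and Tartar \cite{Mur,Ta}. It handles the terms in (b), which for wave operators are the basic null forms of \cite{Kl}. Part 2) of Theorem \ref{operator} combines these known arguments. The new point is part 1).

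The closest converse results we know are those of Boccardo--Dacorogna \cite{BD} and Landes \cite{La}, which deduce monotonicity (for systems, quasimonotonicity) of $A$ from pseudomonotonicity of $T$. That hypothesis is stronger than demiclosedness and has a sign built into it; the linear wave operator does not satisfy it. The use of plane wave oscillations to get necessary conditions for weak closedness is due to Tartar \cite{Ta}, and Lemma \ref{laminate} is a version of it with measurable coefficients. For related compactness results see \v{S}ver\'ak \cite{Sv}, on connected sets of $2\times2$ matrices without rank-one connections, and Guerra--Tione \cite{GT}, on a class of polyconvex systems.

Our main step is to solve Tartar's necessary condition explicitly (Theorem \ref{rigid}). It is a relative of the theorem of Marchaud \cite{Ma} and Bisztriczky \cite{Bi} that nondegenerate hypersurfaces of order two are convex or quadrics, and it uses the same classical idea of a double ruling. Here the object is a continuous graph of codimension $n$.

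\subsection{Preliminaries}
We use three standard results.

{\bf Measurable selection} \cite[Chapter III]{CV}. If a subset of $\Omega\times\R^N$ belongs to the product of the Lebesgue and Borel $\sigma$-algebras, then its projection to $\Omega$ is Lebesgue measurable, and the set contains the graph of a measurable map defined on that projection.

{\bf Young measures} \cite{Mu}. A bounded sequence $z_k$ in $L^1(\Omega;\R^N)$ has a subsequence which generates probability measures $(\nu_x)_{x\in\Omega}$, in the following sense. If $\Psi$ is Carath\'eodory and $\Psi(x,z_k)$ is equi-integrable, then $\Psi(x,z_k)\rightharpoonup\int\Psi(x,\cdot)\,d\nu_x$ in $L^1$. If $z_k$ is bounded in $L^p$, then almost every $\nu_x$ has finite $p$-th moment. Adding a sequence which tends to $0$ in measure does not change $\nu_x$.

{\bf Decomposition lemma} \cite[Lemma 1.2]{FMP}. If $u_k\rightharpoonup u$ in $W^{1,p}$ of a ball, then along a subsequence there are $w_k\rightharpoonup u$ in $W^{1,p}$ such that $|Dw_k|^p$ is equi-integrable and the measure of $\{Dw_k\ne Du_k\}$ tends to $0$.

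\subsection{Maps which are monotone along lines}
A continuous map $A:\R^n\to\R^n$ is \emph{linewise monotone} if, for all $\xi$ and $v\ne0$, the function $t\mapsto A(\xi+tv)\cdot v$ is nondecreasing or nonincreasing. We call the line $\xi+\R v$ \emph{null} if this function is constant. Otherwise we call it \emph{positive} or \emph{negative}, according as the function is nondecreasing or nonincreasing.

A line is positive exactly when $q>0$ at some pair of its points, and similarly for negative lines. So these are open conditions, independent of the parametrisation. A point is \emph{mixed} if it lies on a positive line and on a negative line. A \emph{ruling} is a null line on which $A$ is affine. We consider the following property.

{\bf (R)} If $\xi+\R v_+$ is positive and $\xi+\R v_-$ is negative, then $\xi+\R v$ is a ruling for some $v$ in the open segment $(v_+,v_-)$.

\begin{theorem}\label{rigid}
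A linewise monotone map with property (R) is monotone, antimonotone or affine.
\end{theorem}

We first treat the plane.

\begin{lemma}\label{plane}
If $A:\R^2\to\R^2$ is linewise monotone, has property (R) and has a mixed point, then $A$ is affine.
\end{lemma}

\begin{proof}
We start with an observation.

$(*)$ Let $v_1,v_2$ be independent, let $0<\rho\le\infty$, and let $P=\{\xi+av_1+bv_2:|a|,|b|<\rho\}$. If all lines of direction $v_1$ or $v_2$ which meet $P$ are rulings, then $A$ is affine on $P$.

Indeed, $A$ is separately affine in $a$ and $b$, so $A=c_0+ac_1+bc_2+abc_3$ on $P$. As the lines are null, $(c_1+bc_3)\cdot v_1=(c_2+ac_3)\cdot v_2=0$ for all $|a|,|b|<\rho$. Hence $c_3=0$.

Choose an open disc $U$ and vectors $v_\pm$ such that $\xi+\R v_+$ is positive and $\xi+\R v_-$ is negative for all $\xi\in U$. Put $S_1=(v_+,v_-)$ and $S_2=(v_+,-v_-)$. Let $\mathcal R_i$ be the set of rulings which meet $U$ and have a direction vector in $S_i$. By (R), each $\mathcal R_i$ covers $U$. No vector of $S_1$ is parallel to a vector of $S_2$, so every line of $\mathcal R_1$ meets every line of $\mathcal R_2$.

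{\bf Step 1:} $A$ equals an affine map $\tilde A$ on a nonempty open set $U'\subset U$.

If each family consists of parallel lines, this follows from $(*)$. Otherwise, by symmetry, we may assume that two distinct lines $\ell,\ell'\in\mathcal R_1$ meet at a point $\zeta$. Let $\tilde A$ be the affine map which agrees with $A$ on $\ell\cup\ell'$. Let $U'$ be the set of $\xi\in U$ such that $\xi-\zeta$ is a nonzero multiple of a vector of $S_1$. It is open and contains $(\ell\cap U)\setminus\{\zeta\}$. A line of $\mathcal R_2$ through a point of $U'$ misses $\zeta$. It therefore meets $\ell\cup\ell'$ in two distinct points, and so $A=\tilde A$ on it. This proves Step 1.

It follows that $A=\tilde A$ on every ruling which meets $U'$. The form $Q$ of $\tilde A$ is nonnegative near $v_+$ and nonpositive near $v_-$, so it is zero or indefinite.

{\bf Step 2:} $Q\ne0$.

Suppose $Q=0$, and take $\ell_1\in\mathcal R_1$, $\ell_2\in\mathcal R_2$ through a point of $U'$. Let $\eta\notin\ell_1\cup\ell_2$. For a nonempty open set of $v$, the line $\eta+\R v$ meets $\ell_1$ and $\ell_2$ on opposite sides of $\eta$. Along it, $\tilde A\cdot v$ is constant, so $(A-\tilde A)\cdot v$ is monotone. This function vanishes at both intersection points, hence at $\eta$. Thus $A=\tilde A$ everywhere and all lines are null, a contradiction.

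{\bf Step 3:} Conclusion.

The form $Q$ vanishes in exactly two directions, and every ruling which meets $U'$ has one of them. So they are represented by $v_1\in S_1$ and $v_2\in S_2$, and $A=\tilde A$ on $U'+\R v_1$. This set contains an open strip, which is crossed by every line not parallel to $v_1$. Consequently, any line whose direction $v$ has $Q(v)\ne0$ is positive or negative according to the sign of $Q(v)$.

Now $Q(v_1+v_2)=-Q(v_1-v_2)\ne0$. Apply (R), at an arbitrary point, to the vectors $v_1+v_2$ and $\pm(v_1-v_2)$. It shows that all lines of direction $v_1$ or $v_2$ are rulings. By $(*)$, $A$ is affine on $\R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Assume that $q$ takes both signs. Then $n\ge2$, and there are both positive and negative lines.

{\bf There is a mixed point.} Otherwise the union of the positive lines and the union of the negative lines are disjoint nonempty open sets. The set $Z$ of the remaining points separates $\R^n$. So it lies in no affine subspace of codimension $2$, and contains $n$ affinely independent points. We have $q(\zeta,\cdot)=0$ for $\zeta\in Z$. After translations we may assume $0\in Z$ and $A(0)=0$. Then
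$$A(\xi)\cdot\xi=0,\qquad A(\xi)\cdot\zeta=-A(\zeta)\cdot\xi\qquad(\xi\in\R^n,\ \zeta\in Z).$$
So in suitable orthonormal coordinates, $A_1,\dots,A_{n-1}$ are linear. The quadratic form $\xi_nA_n(\xi)=-\sum_{i<n}\xi_iA_i(\xi)$ vanishes on $\{\xi_n=0\}$, hence is divisible by $\xi_n$. By continuity $A_n$ is linear too. Then $q=0$, a contradiction.

{\bf The map is affine.} Suppose that $\xi+\R v$ and $\xi+\R w$ have opposite signs. Restrict $A$ to the plane containing them, and project its values orthogonally onto the span of $v,w$. This map satisfies the assumptions of Lemma \ref{plane}, so $t\mapsto A(\xi+tv)\cdot w$ is affine on $\R$. Since $w$ can vary in an open set, $A$ is affine on $\xi+\R v$. Thus $A$ is affine on every non-null line through a mixed point.

Let $\xi_0$ be mixed, with a positive direction $v_+$ and a negative direction $v_-$. On a small ball around $\xi_0$ we have $\partial_v^2A=0$ as distributions, for all $v$ near $v_+$. So all second derivatives vanish there, and $A$ equals an affine map $\tilde A$ near $\xi_0$. Its form has $Q(v_+)>0$, because $A$ is affine on the whole positive line $\xi_0+\R v_+$. Whenever $Q(v)\ne0$, the line $\xi_0+\R v$ is not null, so $A=\tilde A$ on it. The union of these lines is dense, hence $A=\tilde A$.
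\end{proof}

For gradients, property (R) is automatic.

\begin{lemma}\label{gradient}
If $F\in C^1(\R^n)$ and $DF$ is linewise monotone, then $F$ is convex, concave or quadratic.
\end{lemma}

\begin{proof}
By connectedness, a segment $(v_+,v_-)$ as in (R) contains the direction of a null line through $\xi$. By Theorem \ref{rigid}, it is enough to show that every null line $\xi+\R v$ is a ruling. Fix $w$ and put $a(t)=DF(\xi+tv)\cdot w$.

The function $F$ is convex or concave on each line, and affine on $\xi+\R v$. Hence for each $c\in\R$,
$$(t-c)a(t)=\lim_{\epsilon\downarrow0}\frac{F(\xi+tv+\epsilon(t-c)w)-F(\xi+tv)}{\epsilon}$$
is convex or concave in $t$. The two corresponding sets of $c$ are closed and cover $\R$. If they meet, then $(t-c)a(t)$ is affine for some $c$, and $a$ is constant. Otherwise one of them is $\R$. Dividing by $|c|$ and letting $c\to\pm\infty$, we find that $a$ is both convex and concave.
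\end{proof}

\subsection{Necessary conditions for demiclosedness}

\begin{lemma}\label{laminate}
Let $u\in X$ and $v\in L^\infty(\Omega;\R^n)$, and let $\theta:\Omega\to[0,1]$ be measurable. Put
$$A^1=A(x,u,Du+(1-\theta)v),\quad A^0=A(x,u,Du-\theta v),\quad\bar A=\theta A^1+(1-\theta)A^0,$$
and define $B^1,B^0,\bar B$ in the same way. If $(A^1-A^0)\cdot v=0$ almost everywhere, then there are $u_k\rightharpoonup u$ with $T(u_k)\to-\dv\bar A+\bar B$ in $X^*$.
\end{lemma}

\begin{proof}
Call $(v,\theta)$ simple if it is constant on each of finitely many disjoint open cubes in $\Omega$, and $v=0$ elsewhere. We first take a simple pair, without assuming orthogonality. Let $N$ be the orthogonal projection of $A^1-A^0$ onto $\R v$. We construct $w_k\in X$ with $\|w_k\|_\infty\to0$, with $\|Dw_k\|_\infty\le\|v\|_\infty+1$ for large $k$, and with
\begin{equation}\label{simple}
\limsup_{k\to\infty}\|T(u+w_k)+\dv\bar A-\bar B\|_{X^*}\le\|N\|_{p'}.
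\end{equation}

Consider a cube $K$ on which $v\ne0$ and $0<\theta<1$. Let $h$ be a $1$-periodic Lipschitz function with slope $1-\theta$ on $(0,\theta)$ and slope $-\theta$ on $(\theta,1)$. On $K$ put
$$\omega_k=h'(kv\cdot x),\qquad w_k=k^{-1}h(kv\cdot x)\min\{1,\sqrt k\,\mathrm{dist}(x,\partial K)\}.$$
Outside such cubes put $\omega_k=w_k=0$. Then $|\omega_k|\le1$ and $\omega_k\to0$ weak$^*$. By \eqref{growth} and dominated convergence,
$$A(x,u+w_k,Du+Dw_k)-\bar A-\omega_k(A^1-A^0)\to0\quad\text{in }L^{p'},$$
and the same holds for $B$ in $L^{r'}$. Both $L^{r'}$ and $L^{p'}$ embed compactly in $X^*$. Hence $\omega_k(B^1-B^0)\to0$ in $X^*$. Also, for $Y\in C_c^\infty(K;v^\perp)$,
$$\dv(\omega_kY)=\omega_k\dv Y\to0\quad\text{in }X^*.$$
By density, $\dv(\omega_kY)\to0$ for all $Y\in L^{p'}(K;v^\perp)$. Taking $Y=A^1-A^0-N$ on each cube gives \eqref{simple}.

In general, choose uniformly bounded simple pairs $(v_m,\theta_m)\to(v,\theta)$ almost everywhere. Then $\bar A_m\to\bar A$ in $L^{p'}$ and $\bar B_m\to\bar B$ in $L^{r'}$. Moreover $N_m\to0$ almost everywhere: where $v\ne0$ by orthogonality, and where $v=0$ because $A^1_m-A^0_m\to0$. By domination, $N_m\to0$ in $L^{p'}$. A diagonal sequence finishes the proof.
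\end{proof}

Write $E=(A,B)$. We say that $(s,\xi)$ is \emph{balanced at $x$} if, for all $v\in\R^n$ and $\theta\in[0,1]$, the relation
\begin{equation}\label{orth}
\big(A(x,s,\xi+(1-\theta)v)-A(x,s,\xi-\theta v)\big)\cdot v=0
\end{equation}
implies
\begin{equation}\label{bal}
E(x,s,\xi)=\theta E(x,s,\xi+(1-\theta)v)+(1-\theta)E(x,s,\xi-\theta v).
\end{equation}

\begin{lemma}\label{balanced}
If $T$ is demiclosed and $u\in X$, then $(u(x),Du(x))$ is balanced at almost every $x$.
\end{lemma}

\begin{proof}
Otherwise, measurable selection gives a set $S$ of positive measure and bounded measurable $v,\theta$ on $S$ for which \eqref{orth} holds and \eqref{bal} fails. In the notation of Lemma \ref{laminate},
$$(a,b):=(\bar A,\bar B)-E(x,u,Du)\ne0\quad\text{on }S.$$
For a measurable $S'\subset S$, apply that lemma with $v$ replaced by $0$ outside $S'$. Demiclosedness gives $\int_{S'}(a\cdot D\varphi+b\varphi)=0$ for all $\varphi\in X$. So for each $\varphi$, the integrand vanishes almost everywhere on $S$. Taking $\varphi$ equal to $1,x_1,\dots,x_n$ on balls compactly contained in $\Omega$, we get $(a,b)=0$ almost everywhere on $S$, a contradiction.
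\end{proof}

\begin{proof}[Proof of Theorem \ref{operator}, part 1)]
Cover $\Omega$ by countably many balls compactly contained in it. For each ball and each rational $(s_0,\xi_0)$, apply Lemma \ref{balanced} to a function equal to $s_0+\xi_0\cdot x$ on that ball. We find that for almost every $x$, the balanced pairs are dense in $\R\times\R^n$. Fix such an $x$ and drop it from the notation.

{\bf Each $A(s,\cdot)$ is linewise monotone.} Otherwise there are $\xi,v$ and $t_1<0<t_2$ such that, for $\phi(t)=A(s,\xi+tv)\cdot v$, the value $\phi(0)$ is strictly above both $\phi(t_1),\phi(t_2)$ or strictly below both. This is an open condition, so we may assume that $(s,\xi)$ is balanced. By the intermediate value theorem we can move $t_1$ or $t_2$ towards $0$ so that $\phi(t_1)=\phi(t_2)\ne\phi(0)$. The segment from $\xi+t_1v$ to $\xi+t_2v$ then satisfies \eqref{orth} but not \eqref{bal}, a contradiction.

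{\bf Each $A(s,\cdot)$ has property (R), with a ruling on which $B(s,\cdot)$ is affine too.} Let $\xi,v_\pm$ be as in (R), and take balanced pairs $(s_i,\xi_i)\to(s,\xi)$. For large $i$, the lines $\xi_i+\R v_\pm$ have opposite signs for $A(s_i,\cdot)$. By connectedness, $\xi_i+\R v_i$ is null for some $v_i\in(v_+,v_-)$. By \eqref{bal},
$$\frac{E(s_i,\xi_i+av_i)-E(s_i,\xi_i)}{a}=\frac{E(s_i,\xi_i)-E(s_i,\xi_i-bv_i)}{b}\qquad(a,b>0).$$
So $E(s_i,\cdot)$ is affine on this line. Along a subsequence, $v_i\to v\in[v_+,v_-]$. The line $\xi+\R v$ is null for $A(s,\cdot)$, so $v\ne v_\pm$, and $E(s,\cdot)$ is affine on it.

Theorem \ref{rigid} now gives (a).

{\bf Proof of (b).} Let $Q(v)=0$ and $DQ(v)\ne0$. A short segment through $v$ in the direction $DQ(v)$ has endpoints at which $Q$ has opposite signs, and contains no other zero of $Q$. By the previous paragraph, $B(s,\cdot)$ is affine on every line of direction $v$. Such $v$ are dense in $\{Q=0\}$, so this holds for all zeros of $Q$.

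This property survives mollification, and the functions allowed in (b) form a finite dimensional space. So we may assume that $B$ is smooth in $\xi$. A quadratic form which vanishes on the zero set of an indefinite form is a multiple of it. Hence $D^2B=\lambda(\xi)D^2Q$. In coordinates where $Q=\sum\mu_i\xi_i^2$, the mixed second derivatives of $B$ vanish, and so $\mu_i\partial_j\lambda=0$ for $i\ne j$. At least two $\mu_i$ are nonzero, so $\lambda$ is constant.

{\bf Proof of (c) when $A=A(\xi)$.} The set of triples $(\xi,v,\theta)$ satisfying \eqref{orth} does not depend on $(x,s)$. Choose a countable dense subset of it, and include the first entries of these triples among the slopes $\xi_0$ used above. For almost every $x$, \eqref{bal} holds for each of these triples and a dense set of $s$. By continuity it holds for all triples satisfying \eqref{orth} and all $s$, which gives (c).
\end{proof}

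\subsection{Sufficient conditions, and proofs of the classification theorems}

\begin{lemma}\label{measure}
Let $A,B$ be continuous on $\R^n$ and satisfy (a), (b), (c). Let $\nu$ be a probability measure for which $\xi$, $A$, $B$ and $A\cdot\xi$ are integrable, and let $\bar\xi$ be its barycentre. If $\iint q\,d\nu\,d\nu=0$, then $\int A\,d\nu=A(\bar\xi)$ and $\int B\,d\nu=B(\bar\xi)$.
\end{lemma}

\begin{proof}
If $A$ is affine with indefinite form, the assumption says that $\int Q\,d\nu=Q(\bar\xi)$, and we use (b). Otherwise, changing the sign of $A$ if necessary, $A$ is monotone. Then $q=0$ on $S\times S$, where $S$ is the support of $\nu$.

For finitely supported probability measures, write $\xi_\mu=\int\xi\,d\mu$, $a_\mu=\int A\,d\mu$ and $q(\mu,\mu')=\iint q\,d\mu\,d\mu'$. Expanding gives
$$(a_\mu-a_{\mu'})\cdot(\xi_\mu-\xi_{\mu'})=q(\mu,\mu')-\tfrac12q(\mu,\mu)-\tfrac12q(\mu',\mu').$$
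If $\mu$ is supported in $S$ and $\mu'$ is the Dirac mass at $\eta$, we get $(a_\mu-A(\eta))\cdot(\xi_\mu-\eta)\ge0$. Following Minty, take $\eta=\xi_\mu+tw$ and let $t\to0$ from both sides. This gives $a_\mu=A(\xi_\mu)$, so $A$ is affine on the convex hull of $S$.

Taking both $\mu$ and $\mu'$ supported in $S$, we now see that $q$ vanishes at all pairs of points of this hull. By (c), $B$ is affine on the hull. By continuity $A$ and $B$ are affine on its closure, which contains $\bar\xi$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{operator}, part 2)]
Let $u_k\rightharpoonup u$ and $T(u_k)\to g$. Along a subsequence, $u_k\to u$ almost everywhere and $Du_k$ generates a Young measure $\nu_x$ with barycentre $Du(x)$. By \eqref{growth},
$$A_k:=A(x,u_k,Du_k)\rightharpoonup a:=\int A(x,u,\xi)\,d\nu_x\quad\text{in }L^{p'},$$
and in the same way $B_k\rightharpoonup b:=\int B(x,u,\xi)\,d\nu_x$ in $L^{r'}$. So $g=-\dv a+b$.

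Extend $u_k$ by zero to a ball containing $\Omega$, and take $w_k$ from the decomposition lemma. For $\varphi\in C_c^\infty(\Omega)$ we have $\varphi(w_k-u)\rightharpoonup0$ in $X$, hence $\langle T(u_k),\varphi(w_k-u)\rangle\to0$. The terms containing $B_k$ or $D\varphi$ tend to $0$ by the compact embeddings. Thus $\int\varphi A_k\cdot Dw_k\to\int\varphi\,a\cdot Du$.

On the other hand, $A_k\cdot Dw_k$ is equi-integrable by H\"older's inequality, and $Dw_k-Du_k\to0$ in measure. So its weak limit is $\int A(x,u,\xi)\cdot\xi\,d\nu_x$. For almost every $x$, with $q$ formed from $A(x,u(x),\cdot)$, we conclude that
$$\iint q\,d\nu_x\,d\nu_x=2\int A(x,u,\xi)\cdot\xi\,d\nu_x-2a\cdot Du=0.$$
By Lemma \ref{measure}, $(a,b)=E(x,u,Du)$, that is, $T(u)=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1) and 2): The map $D_\xi L$ is monotone, antimonotone or affine exactly when $L$ is convex, concave or quadratic in $\xi$. In 2), $B=\partial_sG$ does not depend on $\xi$. So both parts follow from Theorem \ref{operator}.

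3) A superlinear function is not concave, and if it is quadratic then it is convex. So convexity is necessary by 1). Conversely, assume convexity. Then (a) holds and (b) is empty. If $q(\xi,\eta)=0$ at $(x,s_0)$, then $L(x,s_0,\cdot)$ is affine on $[\xi,\eta]$. For $0\le\theta\le1$, the function
$$s\mapsto\theta L(x,s,\xi)+(1-\theta)L(x,s,\eta)-L(x,s,\theta\xi+(1-\theta)\eta)$$
is nonnegative and vanishes at $s_0$. So its derivative vanishes at $s_0$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
For sufficiency, repeat the proof of Theorem \ref{operator}, part 2), with $w_k=u_k$. The argument is local, and no growth condition is needed since the gradients are uniformly bounded.

If $F$ is not convex, concave or quadratic, then $DF$ is not linewise monotone by Lemma \ref{gradient}. So there are $\xi,v$ and $t_1<0<t_2$ such that $\phi(t)=DF(\xi+tv)\cdot v$ satisfies $\phi(t_1)=\phi(t_2)\ne\phi(0)$. Every function $\xi\cdot x+h(v\cdot x)$, with $h$ Lipschitz and $h'\in\{t_1,t_2\}$ almost everywhere, is a solution.

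Choose $c$ such that the hyperplane $\{v\cdot x=c\}$ meets $\Omega$. By rapid oscillation, these solutions have a weak$^*$ limit $u$ of the same form, with $h'=t_1$ on $(-\infty,c)$ and $h'=0$ on $(c,\infty)$. The normal component of $DF(Du)$ jumps across the hyperplane, so $u$ is not a solution.
\end{proof}

\subsection{Application: Equations of mixed and hyperbolic type}
In the following examples, ``Condition C'' means Condition C for every $g$.

{\bf Example 1.} Partition $\Omega$ into three measurable sets. Let $F(x,\cdot)$ be convex on the first, concave on the second, and an indefinite quadratic form on the third, subject to \eqref{growth}. Then Condition C holds, with no assumption on the interfaces.

{\bf Example 2.} For the nonlinear string, $L=\xi_1^2/2-W(\xi_2)$ with $W$ convex. Condition C holds if and only if $W$ is quadratic.

{\bf Example 3.} Let $n=2$, $p=r=3$ and $L=a(s)\xi_1^2-b(s)\xi_2^2$, where $a,b$ are positive bounded $C^1$ functions with bounded derivatives. Condition (b) reads $a'/a=b'/b$. So Condition C holds if and only if the wave speed $\sqrt{b/a}$ is constant.

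{\bf Remark.} It is essential that $u$ is scalar. If $F$ is convex and not quadratic, the integrand $F(Du^1)-F(Du^2)$ is of none of the three types. Its two equations decouple, so it satisfies Condition C.

\section{Gradient Descent without Condition C}

The continuous time version of GD for $\int F(Du)$ in $H^1_0$ is a model of quasistatic viscoelasticity. In one space dimension, Ball and \c{S}eng\"ul \cite{BS} obtain strong precompactness of orbits from preservation of order. Park and Pego \cite{PP} show that these orbits need not converge. Like them, we place infinitely many small perturbations in the initial point, which become visible one after another. We also use the idea behind the nonconvergent gradient curves in \cite[p.~13]{PM}, that a long path costs little energy when it is travelled slowly. In our example, ever finer oscillations replace one another and compactness is lost.

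The plan is to construct a tree of curves in $\R^n$, and then an $F$ for which a discretisation of every branch is an orbit of GD in $\R^n$. For almost every $x$, the sequence $Du_j(x)$ will be one of these orbits. Throughout, $n\ge3$.

We use Whitney's extension theorem in the following form \cite[Chapter VI]{St}. Let $Z\subset\R^n$, and let $y:Z\to\R$ and $w:Z\to\R^n$ satisfy $|y|,|w|\le\epsilon$ and
$$|w(z')-w(z)|\le\epsilon|z'-z|,\qquad|y(z')-y(z)-w(z)\cdot(z'-z)|\le\epsilon|z'-z|^2.$$
Then there is $\Phi\in C^1(\R^n)$ with $\Phi=y$ and $D\Phi=w$ on $Z$, such that $|\Phi|$, $|D\Phi|$ and the Lipschitz constant of $D\Phi$ are at most $C(n)\epsilon$.

\subsection{A tree of curves}
Choose sets $U_0,U_1,V_1,V_2,\dots\subset\R^n$, each the vertex set of an $n$-simplex with $0$ in its interior. We require that $V_{2k+i}\to U_i$ for $i=0,1$, and that all coordinates of all these points are algebraically independent over $\mathbb Q$. We take all the sets close to the vertex set of one regular simplex inscribed in the unit sphere. Then every point has norm at most $2$, and every segment joining two of the points has distance at least $1/2$ from $0$.

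Let $\Sigma=\prod_{k\ge1}V_k$, a compact space. Let $c_k$ be positive rational numbers with $\sum c_k\le1/20$, to be chosen shortly. For $v\in\Sigma$ put
$$S_k(v)=\sum_{i\le k}c_iv_i\quad(k\le\infty),\qquad P_k(v)=S_{k-1}(v)+v_k,$$
$$d_k(v)=P_k(v)-P_{k-1}(v),\qquad e_k(v)=d_{k+1}(v)-d_k(v)\qquad(k\ge2).$$
Let $\Gamma_v:[1,\infty)\to\R^n$ be the polygonal curve with $\Gamma_v(k)=P_k(v)$, affine between consecutive integers. It satisfies $2/5\le|\Gamma_v|\le21/10$. Let $K$ be the union of the segments joining a point of $U_0$ to a point of $U_1$. Let $m(v,v')\in\{0,1,\dots,\infty\}$ be the length of the longest common initial word of $v$ and $v'$. We claim:

(T1) If $\Gamma_v(s)=\Gamma_{v'}(s')$, then $s=s'\le m(v,v')$.

(T2) For $k<\infty$, the set $S_k(v)+K$ meets no $\Gamma_{v'}$. It is disjoint from $S_k(v')+K$ if $m(v,v')<k$.

(T3) If $m(v,v')\ge k\ge2$, there is a linear functional $\ell$ with $\ell(d_k(v))=1$ and $\ell(e_k(v))=\ell(e_k(v'))=0$.

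To see this, regard the chosen points as the basis of a formal vector space. There the three statements follow by comparing coefficients. Now three independent formal vectors with rational coefficients remain independent in $\R^n$. Indeed, since $n\ge3$, one of their $3\times3$ minors is a nonzero rational polynomial in the coordinates. This gives (T3). It also shows that evaluation in $\R^n$ is injective on the affine hull of any four rational formal points. So two of our segments meet in $\R^n$ only where they meet formally, which gives (T1) and (T2).

Once $c_1,\dots,c_k$ are chosen, take $b_k>0$ smaller than the distances between distinct sets $S_k(v)+K$, and than their distances to the sets $\Gamma_{v'}([1,k+1])$. There are finitely many such sets. We require $\sum_{i>k}c_i<b_k/8$, so that $|S_\infty-S_k|<b_k/4$. Then:

(T4) The sets $S_\infty(v)+K$, $v\in\Sigma$, are pairwise disjoint and meet no $\Gamma_{v'}$.

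If $v^{(i)}\to v$ and $s_i\to\infty$, then all cluster points of $\Gamma_{v^{(i)}}(s_i)$ lie in $S_\infty(v)+K$. By (T1) and (T4), each vertex $P_k(v)$ is therefore the centre of a ball which meets only the edges ending at that vertex, and none of the sets $S_\infty(v')+K$. We shrink these balls so that they are pairwise disjoint, their radii are at most $1/(20k)$, and only parameters $|s-k|<1/2$ occur in them.

Next we round the corners. For $k\ge2$ choose $0<\tau_k<1/8$, and put $t_k=k-\tau_k$. Let
$$\psi_k(s)=\frac{(s-t_k)^2}{4\tau_k}\ \text{ if }|s-k|\le\tau_k,\qquad\psi_k(s)=\max\{s-k,0\}\ \text{ otherwise}.$$
Define $\gamma_v$ on $[3/2,\infty)$ by
\begin{equation}\label{curve}
\gamma_v(s)=P_k(v)+(s-k)d_k(v)+\psi_k(s)e_k(v),\qquad|s-k|\le7/8.
\end{equation}
These formulas agree on overlaps, and $\gamma_v=\Gamma_v$ outside the intervals $[k-\tau_k,k+\tau_k]$. We take $\tau_k$ so small that the rounded arcs lie in the balls above. Then (T4) and the description of the cluster points hold for $\gamma_v$ as well. With $t_0=t_1=0$ and $t_\infty=\infty$, we have:

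(T5) If $\gamma_v(s)=\gamma_{v'}(s')$, then $s=s'\le t_{m(v,v')}$.

Outside the balls this follows from (T1). In a ball around a vertex $P_k$ we have $m(v,v')\ge k$, and applying $\ell$ to \eqref{curve} gives $s=s'$. Then $\psi_k(s)(v_{k+1}-v'_{k+1})=0$, which proves (T5).

Let $0<\eta_k<\tau_k$ for $k\ge2$, and put $t_k^+=t_k+\eta_k$, $t_0^+=t_1^+=1$, $t_\infty^+=\infty$. Consider $(v,s)$ and $(v',s')$ with $s\le s'$, and let $m=m(v,v')$. We call this pair \emph{near} if $s'<s+1/4$ and $s<t_m^+$, and \emph{far} otherwise. The \emph{level} of a far pair is $\min\{m,\lfloor s\rfloor\}$.

\begin{lemma}\label{far}
For each $k\ge0$ there is $0<\rho_k\le1$ such that $|\gamma_v(s)-\gamma_{v'}(s')|\ge\rho_k$ for all far pairs of level $k$.
\end{lemma}

\begin{proof}
Otherwise take such pairs with distance tending to $0$. We may assume that $v,v'$ converge in $\Sigma$ and $s,s'$ converge in $[3/2,\infty]$. If only $s'$ tends to $\infty$, we contradict (T4). If both do, then eventually $m=k$, so the limits of $v,v'$ differ, again contradicting (T4). If both stay bounded, their limits coincide by (T5). As the pairs are far, eventually $s\ge t_m^+$. So $m$ is bounded, and is constant along a subsequence. In the limit $s\ge t_m^+>t_m$, contradicting (T5).
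\end{proof}

\subsection{Turning the branches into orbits}
Let $h_k>0$, with $h_1\le1/100$ and $h_{k+1}\le h_k/2$. Put $h_{-1}=h_0=h_1$ and $\sigma_k=h_k^{3/2}$. Let $h(s)$ equal $h_k$ on $[k-1/4,k+1/4]$ and interpolate linearly in between. Put $s_0=3/2$ and $s_{j+1}=s_j+h(s_j)$, so that $s_j\to\infty$. The points of the orbits, and the gradients to be prescribed there, are
$$z_j(v)=\gamma_v(s_j)+\sum_{k\ge2}\sigma_kv_{k+1},\qquad w_j(v)=z_j(v)-z_{j+1}(v).$$
The term $\sigma_kv_{k+1}$ keeps the orbits distinct until their branches separate at time $t_k$.

It remains to prescribe values. For $k\ge2$, let $J_k$ be the last $j$ with $s_{j+1}\le t_k$. For $j\le J_k$, both $\gamma_v(s_j)$ and $w_j(v)$ depend only on $v_1,\dots,v_k$. Also $s_{J_k}\ge k-1/4$ and $w_{J_k}=-h_kd_k$. Put $\tilde w_j=-h_kd_k$ if $j\ge J_k$ and $s_j<t_k^+$ for some (necessarily unique) $k\ge2$, and $\tilde w_j=w_j$ otherwise. Define
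\begin{equation}\label{values}
y_j(v)=-\sum_{i<j}\tilde w_i(v)\cdot w_i(v)+\sum_{l\ge2}\sigma_lv_{l+1}\cdot w_{\min\{j,J_l\}}(v).
\end{equation}
For $a=(v,j)$, write $z_a,w_a,y_a$ for these data, and put
$$R(a,b)=y_b-y_a-w_a\cdot(z_b-z_a).$$

\begin{lemma}\label{whitney}
Given $\epsilon>0$, the numbers $\eta_k$ and $h_k$ can be chosen so that for all $a,b$,
$$|y_a|,|w_a|\le\epsilon,\qquad|w_b-w_a|\le\epsilon|z_b-z_a|,\qquad|R(a,b)|\le\epsilon|z_b-z_a|^2.$$
\end{lemma}

\begin{proof}
We write $C$ for absolute constants. We write $C_k$ for constants which depend only on $k$ and the curves $\gamma_v$, and not on the $\eta_l$ or $h_l$. Note the identity
\begin{equation}\label{cocycle}
R(a,b)=R(a,c)+R(c,b)+(w_c-w_a)\cdot(z_b-z_c).
\end{equation}
Its case $b=a$ compares $R(a,c)$ with $R(c,a)$. So, after halving $\epsilon$, it is enough to treat $a=(v,j)$, $b=(v',j')$ with $j\le j'$. Put $m=m(v,v')$.

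{\bf Near pairs.} Suppose that $(v,s_j)$, $(v',s_{j'})$ is near, and let $k-1/2\le s_j<k+1/2$. Then $m\ge k\ge2$, and \eqref{curve} holds on $[s_j,s_{j'+1}]$. We compare $a$ and $b$ through $c=(v',j)$.

i) \emph{Distances.} The functional in (T3) gives
$$\ell(z_b-z_a)=s_{j'}-s_j+O(C_k\sigma_m),$$
where $\sigma_\infty=0$. If $j'>j$ and $m<\infty$, then $s_{j'}-s_j\ge h(s_j)\ge h_m$, so $\sigma_m\le h_k^{1/2}(s_{j'}-s_j)$. For small $h_k$ we get $s_{j'}-s_j\le C_k|z_b-z_a|$. As the curves have bounded speed,
\begin{equation}\label{angle}
(s_{j'}-s_j)+|z_b-z_c|+|z_c-z_a|\le C_k|z_b-z_a|.
\end{equation}

ii) \emph{Along the branch $v'$.} On $[s_j,s_{j'+1}]$ we have $h\le h_{k-1}$, $|h'|\le2h_{k-1}$ and $|\gamma_{v'}''|\le C_k$. So for $j\le i<j'$,
$$|w_{i+1}-w_i|\le C_kh_{k-1}h(s_i).$$
By \eqref{values},
$$y_{i+1}-y_i-w_i\cdot(z_{i+1}-z_i)=(w_i-\tilde w_i)\cdot w_i+\sum_{l:\,J_l>i}\sigma_lv'_{l+1}\cdot(w_{i+1}-w_i).$$
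If $\tilde w_i\ne w_i$, then $s_i<t_k^+$ and
$$\tilde w_i-w_i=(\psi_k(s_{i+1})-\psi_k(s_i))e_k.$$
So the first term is at most $C_k(\eta_k+h_k)h(s_i)^2$ in absolute value. If $J_l>i$, then $h_l\le h(s_i)$. So the $\sigma_l$ in the second term have sum at most $2h(s_i)$, and that term is at most $C_kh_{k-1}h(s_i)^2$ in absolute value. Summing over $i$, we obtain
\begin{equation}\label{along}
|w_b-w_c|\le C_kh_{k-1}(s_{j'}-s_j),\qquad|R(c,b)|\le C_k(\eta_k+h_{k-1})(s_{j'}-s_j)^2.
\end{equation}

iii) \emph{At the same time $j$.} If $v=v'$ or $j\le J_m$, the definitions give $w_c=w_a$ and $R(a,c)=0$. Otherwise $j>J_m$ and $s_j<t_m^+$, so $m=k$. Write $d=d_k(v)=d_k(v')$ and $\psi=\psi_k(s_j)$. Then
$$z_c-z_a=(\psi+\sigma_k)(v'_{k+1}-v_{k+1})+O(\sigma_{k+1}).$$
If $h_{k+1}/h_k$ is small enough, this gives $\psi+\sigma_k\le C_k|z_c-z_a|$. Since $\sigma_k=h_k^{3/2}$,
$$M:=|w_a+h_kd|+|w_c+h_kd|\le C_k(h_k\sqrt\psi+h_k^2)\le C_kh_k^{1/4}(\psi+\sigma_k).$$
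In \eqref{values}, the terms with $i<J_k$ or $l<k$ are the same for $v$ and $v'$. For $J_k\le i<j$ we have $\tilde w_i=w_{J_k}=-h_kd$ on both branches, so the remaining part of the first sum telescopes. In the terms with $l>k$, replacing $w_j$ by $-h_kd$ costs $O(\sigma_kM)$. Hence
$$y_c-y_a=-h_kd\cdot(z_c-z_a)+O(\sigma_kM).$$
Therefore
\begin{equation}\label{across}
|w_c-w_a|\le C_kh_k^{1/4}|z_c-z_a|,\qquad|R(a,c)|\le C_kh_k^{1/4}|z_c-z_a|^2.
\end{equation}

By \eqref{cocycle}--\eqref{across}, near pairs satisfy the last two inequalities of the lemma with $C_k(\eta_k+h_{k-1}^{1/4})$ in place of $\epsilon$. We now fix all the $\eta_k$ so that $C_k\eta_k<\epsilon/2$. This fixes the numbers $\rho_k$ of Lemma \ref{far}.

{\bf Far pairs.} Let the level be $k$, so that $m\ge k$ and $s_j\ge k$. Then $|w_a|,|w_b|\le Ch_{k-1}$ and $|z_b-z_a|\ge\rho_k-Ch_{k-1}$. In \eqref{values}, the terms with $s_i<k-1/2$ or $l<k$ are the same for $a$ and $b$. The other terms have total size at most
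$$C\sum_{s_i\ge k-1/2}h(s_i)^2+C\sum_{l\ge\max\{k,2\}}\sigma_l\le Ch_{k-1}.$$
So $|y_b-y_a|\le Ch_{k-1}$. The required inequalities follow once $h_{k-1}$ is small compared with $\epsilon\rho_k^2$.

The same estimate gives $|y_a|,|w_a|\le Ch_1$ for every $a$. Each $h_k$ is now subject to finitely many upper bounds, which involve only earlier choices. We choose $h_1,h_2,\dots$ in turn.
\end{proof}

\subsection{Weak convergence to a non-critical point}

\begin{proof}[Proof of Theorem \ref{GD}]
1) Apply Lemma \ref{whitney} with $\epsilon=\delta$. Its inequalities show in particular that $y_a$ and $w_a$ are functions of $z_a$. Let $\Phi$ be their Whitney extension. All the $z_a$ lie in $\{1/4<|\xi|<3\}$. Fix a smooth function $\chi$ which equals $1$ there and is supported in $\{1/5<|\xi|<4\}$, and put
$$F=(1-\chi)\frac{|\xi|^2}{2}+\chi\frac{\Phi}{\delta}.$$
The Lipschitz constant of $DF$ is bounded in terms of $n$ only, and
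\begin{equation}\label{orbit}
z_{j+1}(v)=z_j(v)-\delta DF(z_j(v))\qquad(v\in\Sigma,\ j\ge0).
\end{equation}

2) We use the usual pyramid construction (see \cite{Ce}). The function $1+\min_{b\in V_k}b\cdot x$ is positive exactly on a bounded open simplex, vanishes on its boundary, and has gradient in $V_k$ almost everywhere. By Vitali's covering theorem, fill $\Omega$ up to a null set with disjoint small homothetic copies of this simplex, and place a rescaled pyramid on each. This gives a Lipschitz function $W_k\in H^1_0(\Omega)$ with
$$DW_k\in V_k,\qquad0<W_k\le2^{-k}\qquad\text{almost everywhere}.$$

By \eqref{curve}, $z_j(v)=\sum_ka_{jk}v_k$, where the numbers $a_{jk}$ do not depend on $v$. They are uniformly bounded, and summable in $k$. For fixed $k$ and large $j$, $a_{jk}$ equals $a_k$, where $a_k=c_k$ for $k\le2$ and $a_k=c_k+\sigma_{k-1}$ for $k\ge3$. Put
$$u_j=\sum_ka_{jk}W_k\in H^1_0(\Omega).$$
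Then $Du_j(x)=z_j(v(x))$ almost everywhere, where $v(x)=(DW_k(x))_k\in\Sigma$. By \eqref{orbit}, $\delta DF(Du_j)=D(u_j-u_{j+1})$. Pairing with $D\varphi$ for $\varphi\in H^1_0$, we get $\delta\nabla f(u_j)=u_j-u_{j+1}$. So $\{u_j\}$ is the sequence constructed by GD from $u_0$.

We have $|Du_j|\le3$, and $u_j\to u_\infty=\sum_ka_kW_k$ uniformly, hence also weakly in $H^1_0$. Finally, $|Du_\infty|\le2\sum a_k<1/5$. So $DF(Du_\infty)=Du_\infty$, that is, $\nabla f(u_\infty)=u_\infty$. This function is positive almost everywhere.
\end{proof}

{\bf Remarks:}

1) The integrand depends on $\delta$, the initial point is specially chosen, and $f$ is only claimed to be $C^{1,1}$. The theorem makes no statement about random initial points or about the gradient flow.

2) The assumption $n\ge3$ is used to keep the branches apart. We do not know whether Theorem \ref{GD} holds for $n=2$. Theorems \ref{main}--\ref{exact} hold in every dimension.

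\end{document}
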